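# Second-Best Service at Square-Root Cost: An Exactly Incentive-Compatible Mechanism Against Dishonest LLM Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider of a Large Language Model (LLM) API can secretly serve a cheaper model or bill for padded output. Cao et al. (WWW 2026) modeled this as a game in which a user delegates $T$ queries to $K$ providers and pays only the posted token prices. Their mechanism is approximately incentive compatible and, at its best setting, loses $\tilde O(T^{2/3})$ against the second-best user utility.

We give a mechanism in which every provider has an exactly dominant strategy and the loss is $O(\sqrt{KT\log T})$. It needs only one of their two cost-performance hypotheses, and either one suffices. It also covers discrete model choices. If some providers collude rationally, the user still obtains the second-best utility among the remaining providers, up to the same loss. We prove that every incentive-compatible mechanism loses $\Omega(\sqrt{KT})$, so our rate is optimal up to a factor $\sqrt{\log T}$. Each provider sends two short messages. These can be removed at the price of an $O(\log^2T)$ incentive error.

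## 1 Introduction

Most users reach large language models through paid APIs. They see a response and a bill, but not the computation behind them. A provider can therefore profit by running a smaller model than advertised, or by adding tokens that the answer does not need.

Audits try to detect such behavior [5, 11]. Cao et al. [6] proposed instead to make providers compete for future queries. Their main theorem assumes a continuous action space and two monotonicity conditions. For each $\epsilon\in(0,\frac12)$ it gives $O(T^{1-\epsilon}\log T)$-dominant strategies, under which the user obtains
$$u_{SB}-O(T^{1-\epsilon}\log T+T^{2\epsilon}).$$
Here $u_{SB}$ is the utility of receiving truthful service from the second-best provider throughout.

Two features make this game hard. First, the user cannot pay bonuses. The only reward available is extra queries on which cheating is tolerated, and such a query can cost the user more than it earns the provider. Second, a provider's private information is a whole cost-performance curve. The user does not know how much a provider saves by giving up a unit of quality. We show that neither feature prevents exact incentives or square-root loss.

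### 1.1 Our Contributions

**Exact incentives at square-root loss.** The table compares our mechanism with that of [6]. Prices and the other model constants are held fixed.

| | Gain from deviating | Loss against $u_{SB}$ |
|---|---|---|
| Cao et al. [6], $\epsilon=\frac13$, fixed $K$ | $O(T^{2/3}\log T)$ | $O(T^{2/3}\log T)$ |
| Theorems 2 and 3 | $0$ | $O(\sqrt{KT\log T})$ |
| Theorem 4(b), no provider messages | $O(\log^2T)$ | $O(\sqrt{KT\log T}+K\log^2T)$ |

**A nearly matching impossibility result.** Cao et al. rule out capturing a constant share of the gap between first-best and second-best utility. Theorem 1 shows that even $u_{SB}$ must be missed by $\Omega(\sqrt{KT})$. This holds although providers know their types and may announce them.

**Discrete choices and collusion.** Both are listed as limitations in [6]. Our results cover finite sets of models and integer lengths, with no error term linear in $T$. Theorem 3 also shows that rational cartels cannot push our guarantee below what it would be if they left the market.

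## 2 Related Work

**Auditing Large Language Models.** Gao et al. [11] and Cai et al. [5] study the detection of model substitution. Hoque et al. [13] show that token-count audits can be evaded. Our mechanism looks only at the user's realized utility.

**Game Theory Meets Large Language Models.** The game, the benchmark and the term "blind trust" come from [6], which is the closest work. Saig et al. [18] and Sreenivas and Larson [19] design monetary contracts for LLM delegation. Rontogiannis et al. [17] run reverse second-price auctions among providers who learn their costs. In these three works the designer sets the payments, which our user cannot do.

**Online Learning with Strategic Arms.** Braverman et al. [4] introduced the plan of eliciting means, holding the best arm to the second-best mean, and paying with extra pulls. Both [6] and this paper build on it. Esmaeili et al. [9] obtain a related guarantee in asymptotic equilibrium.

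The best rate we know of in this literature is due to Ben Yahmed et al. [3]. They obtain $O(\sqrt{KT\log T})$ regret, and a gap-dependent bound, in dominant strategies. Their arms gain exactly what they withhold, and the best arm receives a cash bonus that can be linear in $T$. We reach the same worst-case rate with no cash and with an unknown, nonlinear trade-off between quality and profit.

**Tools We Borrow.** Monitoring an agent through a running account goes back to Radner [16]. Accounts that imitate linear contracts appear in Chassang [7] and Collina et al. [8]. Our nominal shares are the sparsemax map [14], and our targets follow Myerson's payment formula [15]. A quadratic penalty for misreporting is the strong truthfulness of Fiat et al. [10], and letting an agent choose from a menu set by its rivals is the standard taxation principle. We round rewards to coin flips as in [1], and the lower bound uses a change of measure as in [2].

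We add two ingredients. A narrow request window turns nearly correct incentives into exact dominance. A penalty on the deepest deficit keeps an exactly optimizing provider from risking dismissal.

## 3 The Model

### 3.1 The User-Provider Delegation Game

**Interaction Protocol.** There are $K\ge2$ providers and $T\ge2$ independent queries. Provider $i$ has a public token price $p_i>0$. When given a query, it privately chooses a cost per token $c$ from a set $C_i\subseteq[0,p_i]$ that contains $p_i$. This produces an output $\tau$ of mean length $g_i(c)$ and a reward $v\in[0,R]$ of mean $h_i(c)$. The provider then bills a length $l\in[|\tau|,L]$.

The user gains $v-p_il$ and the provider gains $p_il-c|\tau|$. As in [6], a query may be left undelegated, with utility zero. We write $U$ for the user's expected total utility.

Each provider knows its own type. It observes the delegation choices, its own interactions, and whatever the user tells it. We let providers send private messages to the user, and remove this ability in Theorem 4.

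**Actions.** An *action* is a cost together with a billing rule. The *truthful* action has $c=p_i$ and $l=|\tau|$, and earns zero profit. A *greedy* action attains the largest expected profit, denoted $\bar y_i$. If $0\in C_i$, then $\bar y_i=p_iL$.

Let $D=R+p_{\max}L$. We normalize a user utility $x$ to $(x+p_{\max}L)/D\in[0,1]$. For an action $a$, let $q_i(a)$ be its expected normalized user utility, and let $y_i(a)\in[0,1]$ be its expected profit divided by $\bar y_i$. The *quality* $\theta_i$ is the value of $q_i$ at the truthful action.

**Assumption 1.** For every $i$, we have $\bar y_i>0$ and the set of pairs $(q_i(a),y_i(a))$ is compact. The user knows a number $\Lambda$ such that
$$y_i(a)\le\Lambda\,(\theta_i-q_i(a))\qquad\text{for all } i \text{ and } a.\tag{1}$$

In words, cheating cannot earn an unbounded multiple of the harm it does. Applying (1) to a greedy action shows that $\Lambda\ge1$.

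The main theorem of [6] takes $C_i=[0,p_i]$ with Lipschitz $g_i,h_i$, and requires both
$$\text{(H1)}\quad h_i'-p_ig_i'\ge\gamma>0,\qquad\qquad\text{(H2)}\quad h_i'-cg_i'-g_i\ge0.$$

**Remark 1.** Either condition alone implies Assumption 1. The attainable mean billed lengths are $l\in[g_i(c),L]$, which gives compactness. Put $\phi(c)=h_i(c)-p_ig_i(c)$. Relative to the truthful action,
$$\text{profit}=p_i(l-g_i(c))+(p_i-c)g_i(c),\qquad\text{harm}=p_i(l-g_i(c))+\phi(p_i)-\phi(c).$$

- Under (H2), $h_i(c)-cg_i(c)$ is largest at $c=p_i$. Profit is then at most harm, so $\Lambda=D/(p_{\min}L)$ works.
- Under (H1), $\phi(p_i)-\phi(c)\ge\gamma(p_i-c)$, so $\Lambda=\max\{1,L/\gamma\}D/(p_{\min}L)$ works.
- If $C_i$ is finite and $\bar y_i>0$, some $\Lambda$ works whenever $\phi(c)<\phi(p_i)$ for all other $c\in C_i$. Lengths may be integers.

### 3.2 Goals of Mechanism Design

**Definition 1 (Dominant Strategy).** A strategy is *$\eta$-dominant* if, for all types and strategies of the other providers, no alternative raises the provider's expected total utility by more than $\eta$. It is *dominant* if $\eta=0$. A mechanism is *incentive compatible* if every type of every provider has a dominant strategy.

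**Second-Best User Utility.** For a set $I$ of at least two providers, let $u_{SB}(I)$ be $T$ times the second-largest value of $h_i(p_i)-p_ig_i(p_i)$ over $i\in I$. The benchmark of [6] is $u_{SB}=u_{SB}([K])$.

## 4 The Bid-and-Request Mechanism

Set
$$\delta=4\sqrt{K\ln T/T},\qquad\rho=\delta T,\qquad\beta=\rho/K,\qquad\zeta=\delta/K,\qquad N=T-\lceil22\Lambda\rho\rceil.$$
If $\Lambda\delta>1/50$, the mechanism delegates nothing. Otherwise it runs as described below. Messages lie in the grid $\mathbb G=\{0,\frac1T,\dots,1\}$, and $\lfloor x\rfloor_{\mathbb G}$ denotes rounding down to this grid.

For bids $b\in[0,1]^K$, let $\lambda$ solve $\sum_j(b_j-\lambda)^+=\delta$. The *nominal shares* $s_j(b)=(b_j-\lambda)^+/\delta$ sum to one. For $f\in[0,1]$ define
$$\psi_i(f)=\delta f+\min\Big\{x:\sum_{j\ne i}(b_j-x)^+\le\delta(1-f)\Big\},$$
$$r_i(f)=\int_0^1\psi_i(ft)\,dt,\qquad\qquad B(f)=\frac{\beta}{\max\{f,1/K\}}.$$
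We call $r_i(f)$ the *target* and $B(f)$ the *debt limit*. Neither depends on $b_i$.

> **Mechanism 1**
>
> *Bidding phase*
> 1. Each provider $i$ submits a sealed bid $b_i\in\mathbb G$.
>
> *Request phase*
>
> 2. Each provider $i$ is told $b_{-i}$. It requests some $f_i\in\mathbb G$ in its *window* $[s_i(b)-\zeta,\ s_i(b)+\zeta]$.
> 3. Provider $i$ is drawn as the winner with probability $f_i/(1+\delta)$. With the remaining probability there is no winner.
>
> *Exploitation phase* (for the winner $i$, with $r=r_i(f_i)$ and $B=B(f_i)$)
>
> 4. For $t=1,\dots,N$, delegate a query to the winner. Draw a *score* $z_t\in\{0,1\}$ whose mean is the realized normalized utility, and show it to the winner.
> 5. Maintain the *balance* $A_t=\sum_{k\le t}(z_k-r)$ and the *debt* $H_t=\max_{0\le k\le t}(-A_k)$. As soon as $H_t>B$, *dismiss* the winner and set $J=0$.
> 6. If the winner is never dismissed, set
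> $$J=4B+\min\{A_N,13\rho\}-4(H_N-B/2)^+.$$
>
> *Blind trust phase*
>
> 7. Give each provider $i$ a further $4\Lambda(\beta-f_iB(f_i))/(1+\delta)$ queries, plus $\Lambda J$ if it was the winner. Round each total randomly to an adjacent integer, preserving its mean.

**Bidding phase.** Rewards are noisy, so any winner can hide about $\sqrt T$ worth of cheating. Paying every loser that much to prevent overbidding would cost $K\sqrt T$. Smoothing the allocation lets us pay each provider only $O(\beta)$ queries.

**Request phase.** A provider's ideal request depends on its whole type, which one bid cannot express. We show that the ideal request always lies in the window opened by an honest bid. The window then constrains an honest bidder in no way, yet it keeps the requests jointly feasible.

**Exploitation phase.** The linear part of $J$ makes cheating unprofitable for a provider that barely wins. A much better provider reaches the cap $13\rho$ and takes the rest of its surplus by cutting cost or padding, as it prefers. The last term of $J$ keeps it away from the debt limit.

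**Blind trust phase.** Nothing depends on behavior in this phase. Each query is therefore worth exactly $\bar y_i$ to provider $i$.

## 5 Our Results

Complete proofs are in Appendix A. They do not rely on the proofs in [6].

### 5.1 Notations

Fix a provider and its rivals' bids, and drop the index $i$. A *policy* chooses the actions $a_t$ in the exploitation phase. Let $\sigma\le N$ be the number of queries served in that phase. The *payoff* of a run is
$$\frac1\Lambda\sum_{t\le\sigma}y(a_t)+J.$$
Let $V(f)$ be the largest expected payoff after request $f$, and put
$$W(f)=V(f)-4B(f),\qquad P(f)=fW(f).$$

An optimal policy exists and is found by backward induction. Indeed, the state $(t,A_t,H_t)$ takes polynomially many values, and each step maximizes an affine function of $(q,y)$ over a compact set. Anything else the provider observes acts only as private randomness.

### 5.2 Main Results

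We begin with the limit on what any mechanism can achieve.

**Theorem 1 (Square-root loss is unavoidable).** *Let $T\ge\max\{K,8\}$, $R=4$, $L=1$, and $p_i=1$ for all $i$. Consider any mechanism, possibly with messages and nonnegative cash bonuses. Suppose each type satisfying (H1) with $\gamma=1$ and (H2) is assigned an $\eta$-dominant strategy, and these strategies give $U\ge u_{SB}-\ell$ on every profile of such types. Then*
$$\ell+K\eta\ge10^{-5}\sqrt{KT}.$$

*Proof sketch.* Two slightly better providers must receive most of the queries. An ordinary provider can imitate one of them, and shirk a little, for order $T/K$ queries without being recognized. Many providers must therefore earn order $\sqrt{T/K}$ each, at the user's expense.

Next is our main result.

**Theorem 2 (Exact dominant strategies).** *Under Assumption 1, the following strategy is dominant for provider $i$ in Mechanism 1.*

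- *Bid $\lfloor\theta_i\rfloor_{\mathbb G}$.*
- *Request a maximizer of $P$ over all of $\mathbb G$. Every such maximizer lies in the window.*
- *If drawn as the winner, follow an optimal policy.*
- *Play a greedy action in the blind trust phase.*

*Proof sketch.* The provider's utility is an increasing affine function of $P(f_i)$, so its bid matters only through the window. If its quality is at most slightly above the best rival bid, a strongly concave function pins down the best request. If its quality is much higher, a coupling argument shows that the best request is nearly $1$.

**Corollary 1.** *Mechanism 1 is incentive compatible.*

A *rational cartel* is a set of providers who share information and choose a joint strategy that maximizes the sum of their expected utilities, given everyone else's strategies.

**Theorem 3 (Second-best user utility guarantee).** *Under Assumption 1, every profile of dominant strategies in Mechanism 1 gives*
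$$U\ge u_{SB}-200\,D\Lambda\sqrt{KT\ln T}.$$
*More generally, suppose the providers in a set $I$ with $|I|\ge2$ play dominant strategies, and the rest are partitioned into rational cartels. Then the same bound holds with $u_{SB}(I)$ in place of $u_{SB}$.*

*Proof sketch.* Every target is at least the second-best quality in $I$ minus $4\delta$. The main work is to show that an optimizing winner is rarely dismissed. Dismissal requires the debt to cross $\ln T$ levels, and the penalty in $J$ makes each crossing unlikely.

Finally, the messages can be carried by ordinary responses.

**Theorem 4 (No provider messages).** *Suppose Assumption 1 holds and providers cannot send messages.*

*(a) Suppose also that billed lengths are real, $0\in C_i$, and zero-cost outputs have length at most a known $L_0<L$. Then an incentive-compatible mechanism has loss $O(D\Lambda\sqrt{KT\ln T})$ against $u_{SB}$.*

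*(b) With no further assumption, there is a mechanism with $O(\bar y_i\Lambda^2\ln^2T)$-dominant strategies under which the loss is $O(D\Lambda\sqrt{KT\ln T}+DK\Lambda^2\ln^2T)$.*

Part (b) improves both error terms of [6], within its protocol and under weaker hypotheses.

## 6 Limitation

A factor $\sqrt{\log T}$ separates our bounds, and we do not know the right dependence on $\Lambda$. The constants are not optimized, so the guarantee is informative only for large $T$. We report no experiments.

As in [6], providers know their own capabilities and the user commits to the mechanism. The utility guarantee needs rational providers. One that overbids against its own interest can win, be dismissed, and leave queries unserved.

## 7 Conclusion and Future Work

The minimax loss of incentive-compatible mechanisms in the delegation game is $\tilde\Theta(\sqrt{KT})$. It is attained using only the posted token prices. By Theorem 1, cash bonuses could improve the dependence on $K$ and $T$ by at most a factor $\sqrt{\log T}$.

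It remains open to close that gap and to obtain gap-dependent bounds. Another open case is that of providers who earn a margin on truthful service, for whom (1) fails.

## A Proofs

### A.1 Square-Root Loss Is Unavoidable

**Proof of Theorem 1.** Let $n=\lfloor T/8\rfloor$ if $K<3208$, and $n=\lceil400T/K\rceil$ otherwise. In both cases $1\le n\le\min\{T/8,\,401T/K\}$. Put $\varepsilon=1/(25\sqrt n)$. Since $\varepsilon T\ge\sqrt{KT}/501$, we may assume $\ell\le\varepsilon T$.

*Types.* At cost $c\in[0,1]$, type $\alpha$ outputs a fixed token. The reward is $4$ with probability $\alpha c/2$ and $0$ otherwise. Call $\alpha=1$ *high* and $\alpha=1-\varepsilon$ *low*. Both types satisfy (H1) with $\gamma=1$ and (H2).

A query adds $(2\alpha-1)c\le2\alpha-1$ to the expected sum of all utilities, and providers' utilities are nonnegative. Let $Q_i$ be the number of queries given to provider $i$.

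*Profiles.* In profile $\mathcal I_{ij}$, providers $i$ and $j$ are high and the rest are low. Then $u_{SB}=T$, and the sum of all utilities is at most
$$(1-2\varepsilon)T+2\varepsilon\,\mathbb E[Q_i+Q_j]\le T.$$
Hence the providers together earn at most $\ell$, and $\mathbb E[Q_i+Q_j]\ge T/2$. Say that $i$ is *busy against* $j$ if $\mathbb EQ_i\ge T/4$ in $\mathcal I_{ij}$. In that case $\Pr[Q_i\ge n]\ge1/8$.

In profile $\mathcal I_j$, only $j$ is high. Then $u_{SB}=(1-2\varepsilon)T$, so the providers together earn at most $\ell+2\varepsilon T\le3\varepsilon T$.

*A deviation.* Let $i$ be busy against $j$, and let $i$ have either type. Suppose it simulates its high-type strategy, but spends $(1-\varepsilon)c$ whenever the simulation prescribes $c$. It earns at least $\varepsilon$ per query.

The simulated history differs from play in $\mathcal I_{ij}$ only in $i$'s success probabilities. Each changes from some $x\le1/2$ to some $x'\in[(1-2\varepsilon)x,x]$. The Kullback–Leibler divergence of one such reward is zero if $x=0$, and otherwise at most
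$$\frac{(x-x')^2}{x(1-x)}\le4\varepsilon^2.$$
Stop both histories when $i$ receives its $n$-th query. By the chain rule and Pinsker's inequality, their total variation distance is at most $\sqrt{2n\varepsilon^2}<1/16$. So the deviator receives $n$ queries with probability at least $1/16$, and earns at least $\varepsilon n/16=\sqrt n/400$.

By $\eta$-dominance, provider $i$ therefore earns at least $\sqrt n/400-\eta$ in both $\mathcal I_{ij}$ and $\mathcal I_j$.

*Small $K$.* If $K<3208$, use $\mathcal I_{12}$, in which one of the two high providers is busy. Since $n\ge T/16$, we get $\ell+\eta\ge\sqrt T/1600\ge10^{-5}\sqrt{KT}$.

*Large $K$.* In every pair, one member is busy against the other. So for some $j$, at least $(K-1)/2\ge K/4$ providers are busy against $j$. Profile $\mathcal I_j$ gives $\frac K4(\sqrt n/400-\eta)\le3\varepsilon T$. Since $n\ge400T/K$,
$$K\eta\ge K\sqrt n\Big(\frac1{400}-\frac{12T}{25Kn}\Big)\ge0.0013\,K\sqrt n\ge0.026\sqrt{KT}.\qquad\blacksquare$$

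### A.2 Properties of Our Mechanism

If $\Lambda\delta>1/50$, every strategy is dominant and the loss is at most $DT\le50D\Lambda\rho$. This is the bound in Theorem 3. We therefore assume $\Lambda\delta\le1/50$. Then
$$\ln T\ge10,\qquad N\ge T/2,\qquad\delta\beta=\zeta\rho=16\ln T,\qquad\rho^2/T=16K\ln T,\qquad\beta\ge8000.$$

**Feasibility.** The lottery is well defined because $\sum_if_i\le1+K\zeta=1+\delta$. We have $\beta\le B(f)\le\rho$ and $fB(f)\le\beta$. A winner that is not dismissed has $A_N\ge-B$ and $H_N\le B$, so
$$B\le J\le17\rho.\tag{2}$$
The blind trust phase thus uses at most $21\Lambda\rho+K\le T-N$ queries. Every payoff lies in $[0,T]$.

**Concentration.** Under truthful play, put $Z_t=\sum_{k\le t}(z_k-\theta)$. By Hoeffding's lemma [12], $\exp(\xi Z_t-\xi^2t/8)$ is a supermartingale for every real $\xi$. The maximal inequality gives, for $x,\mu>0$ and either sign,
$$\Pr\Big[\max_{t\le N}\pm Z_t\ge x\Big]\le e^{-2x^2/N},\qquad\Pr[\exists t:Z_t+\mu t\le-x]\le e^{-8\mu x}.\tag{3}$$

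In the lemmas below, the provider and its rivals' bids are fixed. Write
$$m=\max_{j\ne i}b_j,\qquad f^\circ=s_i(\theta,b_{-i}),\qquad\mu(f)=\theta-r(f),$$
$$\Phi(f)=Nf\mu(f)=N\int_0^f(\theta-\psi(t))\,dt.$$

**Lemma 1 (The menu).**

*(a) The functions $\psi$ and $r$ take values in $[m-\delta,m+\delta]$, and $\psi(1)=m+\delta$. The slopes of $\psi$ lie in $[\delta,2\delta]$, and those of $r$ lie in $[\delta/2,\delta]$.*

*(b) The share $s_i(x,b_{-i})$ is $0$ for $x\le\psi(0)$, is $1$ for $x\ge\psi(1)$, and is $\psi^{-1}(x)$ in between.*

*(c) For all $f$, $\Phi(f)\le\Phi(f^\circ)-\frac{N\delta}2(f-f^\circ)^2$. If $0<f\le f^\circ$, then $\mu(f)\ge\delta f/2$.*

*(d) Lowering rival bids weakly increases $s_i$ and every $P(f)$.*

*Proof.* (a) On $(-\infty,m]$, the function $\sum_{j\ne i}(b_j-x)^+$ decreases to zero with slope at most $-1$. So $\psi(f)-\delta f$ is nondecreasing and $\delta$-Lipschitz, and equals $m$ at $f=1$. This gives the claims on $\psi$, and those on $r$ follow by integration.

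(b) In the three cases, the equation defining $\lambda$ is solved by $\psi(0)$, by $x-\delta$, and by $x-\delta\psi^{-1}(x)$, respectively.

(c) By (b), $\theta\ge\psi(f^\circ)$ if $f^\circ>0$, and $\theta\le\psi(f^\circ)$ if $f^\circ<1$. Integrating the lower bound on the slope of $\psi$ gives the first claim. For the second, $\mu(f)\ge\psi(f)-r(f)\ge\delta f/2$.

(d) Lower rival bids give lower $\psi$ and $r$, and hence a higher share by (b). With the same actions and scores, a lower target gives a higher balance and a lower debt. So the payoff does not fall. ∎

**Lemma 2 (Bounds on the value).** *Write $\mu=\mu(f)$ and $B=B(f)$.*

*(a) If an optimal policy is dismissed with probability $\pi$, then*
$$W(f)\le(1-\pi)N\mu+\pi(N\mu^+-2B).$$

*(b) If $\mu\ge\delta f/2$, then $N$ rounds of truthful play have $H_N>B/2$ with probability at most $T^{-16}$, and*
$$W(f)\ge\min\{N\mu,12\rho\}-2T^{-15}.$$

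*Proof.* (a) By (1) and optional stopping,
$$\frac1\Lambda\mathbb E\sum_{t\le\sigma}y(a_t)\le\mathbb E\sum_{t\le\sigma}(\theta-z_t)=\mathbb E[\mu\sigma-A_\sigma].$$
Without dismissal, $\mu\sigma-A_\sigma+J\le N\mu+4B$. With dismissal, $J=0$ and $-A_\sigma\le B+2\le2B$, because the balance moves by less than $2$ per step. Take expectations and subtract $4B$.

(b) If $f\ge1/K$, the second bound in (3) gives probability at most $e^{-4\mu B}\le e^{-2\delta\beta}$. If $f<1/K$, then $B=\rho$, and the first bound gives at most $e^{-\rho^2/(2T)}$. Both are at most $T^{-16}$. Likewise $\Pr[Z_N>\rho]\le T^{-16}$.

Put $\nu=\min\{N\mu,12\rho\}$. Outside these two events, $J\ge4B+\nu+Z_N$. The right side has mean $4B+\nu$ and is always at most $T$, while $J\ge0$. Hence $\mathbb EJ\ge4B+\nu-2T^{-15}$. ∎

Call the provider *strong* if $\theta>m+11\delta$, and *moderate* otherwise. A moderate provider has $N\mu(f)\le12\rho$ for all $f$. By Lemmas 1 and 2(b), a strong provider satisfies
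$$f^\circ=1,\qquad\mu(f)\ge10\delta,\qquad W(f)\ge4\rho\qquad\text{for all }f.\tag{4}$$

The optimal policy of a strong provider depends on its whole type. We control it through the next lemma, which says that gaining $w$ points on any policy costs at most $w$. For the analysis, runs are continued to time $N$ after a dismissal, with no further payoff.

**Lemma 3 (Catching up).** *Start at any time in the exploitation phase, and take all sums from that time on. Let $\varphi$ be a policy, extended by truthful play after its dismissal, and let $w\ge1$ be an integer. There is a policy whose run $(a_t,z_t)$ can be coupled with a run $(\tilde a_t,\tilde z_t)$ of $\varphi$ as follows.*

*Let $\Delta_t=\sum_{k\le t}(z_k-\tilde z_k)$. Let $\kappa$ be the first time that $\Delta_t=w$, or $N$ if there is none. For $t\le\kappa$, the action $a_t$ is truthful. For $t>\kappa$, we have $(a_t,z_t)=(\tilde a_t,\tilde z_t)$. Moreover, with $x^-=\max\{-x,0\}$,*
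$$\mathbb E\Big[\frac1\Lambda\sum_{t\le\kappa}y(\tilde a_t)+\Delta_N^-\Big]\le w.\tag{5}$$

*Proof.* Up to time $\kappa$, play truthfully and simulate $\varphi$ with private coins. Afterwards, play the actions of $\varphi$ and feed it the real scores. The simulated run has the law of a run of $\varphi$.

The integer $\Delta_t$ moves by at most one per step, so $\Delta_N=\Delta_\kappa\le w$. By (1) and optional stopping,
$$\frac1\Lambda\mathbb E\sum_{t\le\kappa}y(\tilde a_t)\le\mathbb E\sum_{t\le\kappa}(\theta-q(\tilde a_t))=\mathbb E\Delta_N.$$
Finally, $\Delta_N+\Delta_N^-=\Delta_N^+\le w$. ∎

We take the real scores up to time $\kappa$ to be the start of an infinite sequence of truthful scores, called the *truthful path*. Tildes refer to the simulated run.

**Lemma 4 (Strong providers prefer large requests).** *If the provider is strong and $f<f'$, then*
$$P(f)\le P(f')-\rho(f'-f)+2.$$

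*Proof.* Write $B=B(f)$ and $B'=B(f')\le B$. Let $d=N(r(f')-r(f))$, so $0<d\le\rho(f'-f)$. Under request $f'$, apply Lemma 3 to an optimal policy for request $f$, with $w=\lceil d+B-B'\rceil$. The simulated run keeps the target and debt limit of request $f$.

Let $\mathcal E$ be the event that the truthful path, under request $f'$, has debt above $B'/2$ by time $N$. Lemma 2(b) gives $\Pr[\mathcal E]\le T^{-16}$.

For $t>\kappa$ we have $A_t\ge\tilde A_t+w-d\ge\tilde A_t+B-B'$. So outside $\mathcal E$,
$$H_t\le\max\{B'/2,\ \tilde H_t-(B-B')\}\qquad\text{for all }t.$$
The real run is thus dismissed no earlier than the simulated one, and $(H_N-B'/2)^+\le(\tilde H_N-B/2)^+$. Also $A_N\ge\tilde A_N-\Delta_N^--d$. Therefore
$$J\ge\tilde J-4(B-B')-\Delta_N^--d.$$
This also holds when the simulated run is dismissed, since then $\tilde J=0$.

Outside $\mathcal E$, the real run forgoes profit only up to time $\kappa$. On $\mathcal E$ it loses at most $T$. By (5),
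$$W(f')\ge W(f)-d-w-T^{-15}\ge W(f)-2d-(B-B')-2.$$
The definition of the debt limit gives $f(B-B')\le\beta(f'-f)/\max\{f',1/K\}\le\rho(f'-f)$. Multiplying the last display by $f$ yields
$$P(f)\le fW(f')+3\rho(f'-f)+2=P(f')-(f'-f)\big(W(f')-3\rho\big)+2.$$
Now use $W(f')\ge4\rho$ from (4). ∎

**Lemma 5 (Strong providers are rarely dismissed).** *If the provider is strong, then after any request every optimal policy is dismissed with probability at most $1/T$.*

*Proof.* Let $w=\lceil1/\delta\rceil$ and $n=\lceil\ln T\rceil$. Define levels $x_k=B/2+k(w+2)$ for $0\le k\le n$. Since $n(w+2)\le2\ln T/\delta=\beta/8$, every level is at most $3B/4$.

Fix $k<n$, and condition on the history up to the first time $t_k$ at which the debt is at least $x_k$. Then $-A_{t_k}=H_{t_k}<x_k+2$. Almost surely, the continuation $\varphi$ of the policy is optimal from this history. Apply Lemma 3 to $\varphi$ and $w$.

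Let $X=\tilde H_N-H_{t_k}$ be the further debt of the simulated run. Reaching level $x_{k+1}$ requires $X\ge w$. Let $Y\ge0$ be the largest amount by which the balance of the truthful path falls below $A_{t_k}$. By (3) and (4), $\Pr[Y\ge x]\le e^{-80\delta x}$. Hence $\mathbb EY\le w/80$, and the event $\mathcal E=\{Y>B/4\}$ has probability at most $T^{-16}$.

The real debt satisfies
$$H_t\le\max\{H_{t_k}+Y,\ \tilde H_t-w\}.$$
Outside $\mathcal E$ we have $H_{t_k}+Y\le B$. So the real run is dismissed no earlier than the simulated one, and is not dismissed at all if $\tilde H_N\le B+w$.

Let $\mathcal F=\{X\ge w,\ \tilde H_N\le B+w\}$. We claim that outside $\mathcal E$,
$$J-\tilde J\ge4w\mathbf 1_{\mathcal F}-4Y-\Delta_N^-.$$

- If $\tilde H_N\le B$, both runs finish with debt at least $B/2$. Then $J-\tilde J\ge4(\tilde H_N-H_N)-\Delta_N^-$, and $\tilde H_N-H_N\ge\min\{X-Y,w\}\ge w\mathbf 1_{\mathcal F}-Y$.
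- If $B<\tilde H_N\le B+w$, then $\tilde J=0$, while $J\ge B\ge4w$ by (2).
- If $\tilde H_N>B+w$, then $\tilde J=0\le J$ and $\mathcal F$ fails.

On $\mathcal E$, the difference in payoffs is at least $-T\ge4w-2T$. Since $\varphi$ is optimal, the expected difference is at most zero. With (5) this gives
$$0\ge4w\Pr[\mathcal F]-4\,\mathbb EY-w-2T^{-15},$$
so $\Pr[\mathcal F]\le0.27$.

After a simulated dismissal, play is truthful and starts from a balance of at least $-B-2$. By (3), $\Pr[\tilde H_N>B+w]\le e^{-80\delta(w-2)}\le e^{-76}$. Thus $\Pr[X\ge w]<1/e$.

Dismissal requires crossing every level, so it has probability at most $e^{-n}\le1/T$. ∎

We now combine the two kinds of provider.

**Lemma 6 (Optimal requests).** *For every type satisfying Assumption 1, all rival bids, and $f,f'\in\mathbb G$:*

*(a) If $f$ maximizes $P$ over $\mathbb G$, then $|f-f^\circ|\le3/\rho$.*

*(b) If $f+3/\rho\le f'\le f^\circ$, then $P(f)\le P(f')$.*

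*(c) Suppose $f\le f^\circ$ or $P(f)\ge P(\lfloor f^\circ\rfloor_{\mathbb G})$. Then the dismissal probability $\pi$ of any optimal policy for $f$ satisfies $f\pi\le1/T$.*

*Proof.* For a strong provider, Lemma 4 gives (b), and with $f'=1$ it gives (a). Lemma 5 gives (c).

Let the provider be moderate. Lemma 2(a) and $B\ge\beta$ give
$$P(f)\le(1-\pi)\Phi(f)+\pi\big(\max\{\Phi(f),\Phi(0)\}-2\beta f\big),\tag{6}$$
where $\Phi(0)=0$. For $f\le f^\circ$ we have $\Phi(f)\ge0$, and Lemmas 1(c) and 2(b) give
$$\Phi(f)-2T^{-15}\le P(f)\le\Phi(f)-2\beta f\pi.\tag{7}$$
This proves (c) when $f\le f^\circ$. It also proves (b), because there $\Phi(f')-\Phi(f)\ge\frac{N\delta}2(f'-f)^2\ge2/T$.

Next, $\Phi(f^\circ)-\Phi(\lfloor f^\circ\rfloor_{\mathbb G})\le N\delta/T^2$. Indeed, either $f^\circ\in\{0,1\}\subset\mathbb G$, or $\theta=\psi(f^\circ)$ and $\psi$ is $2\delta$-Lipschitz. By (7), any $f$ with $P(f)\ge P(\lfloor f^\circ\rfloor_{\mathbb G})$ therefore satisfies
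$$P(f)\ge\Phi(f^\circ)-2\delta/T.\tag{8}$$
The right side of (6) is at most $\Phi(f^\circ)-2\beta f\pi$. Hence $f\pi\le1/T$, which completes (c).

A maximizer $f$ satisfies (8). By (6), at least one of $\Phi(f)$ and $\Phi(0)-2\beta f$ is at least $\Phi(f^\circ)-2\delta/T$. In the first case, Lemma 1(c) gives $|f-f^\circ|\le3/T$. In the second, it gives $f^\circ\le3/T$, and also $f\le\delta/(\beta T)\le1/T$. Since $\rho\le T$, part (a) follows. ∎

**Proof of Theorem 2.** Bids are sealed, so the law of $b_{-i}$ does not depend on provider $i$'s strategy. Condition on $b_{-i}$.

After request $f$, the provider wins with probability $f/(1+\delta)$, whatever its rivals request. Rivals affect neither its exploitation phase nor its number of blind trust queries. Its expected utility is therefore at most
$$\frac{\bar y_i\Lambda}{1+\delta}\Big(fV(f)+4\big(\beta-fB(f)\big)\Big)=\frac{\bar y_i\Lambda}{1+\delta}\big(4\beta+P(f)\big).\tag{9}$$
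Equality holds for an optimal policy followed by greedy play.

It remains to show that the honest bid makes the maximum of (9) over $\mathbb G$ available. By Lemma 1(a,b), the bid $\lfloor\theta_i\rfloor_{\mathbb G}$ gives $|s_i(b)-f^\circ|\le1/(\delta T)=1/\rho$. By Lemma 6(a), every maximizer of $P$ is then within $4/\rho\le\zeta$ of $s_i(b)$. ∎

**Proof of Theorem 3.** We prove the general statement. Each provider in $I$ is a rational cartel of size one.

*Step 1: dismissal is rare.* Fix a cartel and consider the following deviation. The cartel draws its bids $b_j$ as before, but submits $b_j'=\min\{b_j,\lfloor\theta_j\rfloor_{\mathbb G}\}$. Each member then makes the best request in its window and continues optimally. Outsiders' bids are unaffected. Primes denote quantities under the new bids, so $P_j'\ge P_j$ by Lemma 1(d).

For a member $j$, define $P_j^*$ as the maximum of $P_j$ over $\mathbb G$ if $b_j\ge\lfloor\theta_j\rfloor_{\mathbb G}$, and as its maximum over the original window otherwise. We claim that the deviation attains at least $P_j^*$.

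In the first case the new bid is honest, and the claim follows from Theorem 2. In the second case $b_j'=b_j\le\theta_j$, so $s_j\le s_j'\le(f_j^\circ)'$. Let $f$ attain $P_j^*$. If $f$ lies in the new window, we are done. Otherwise $f<s_j'-\zeta$, so $f'=\lfloor s_j'\rfloor_{\mathbb G}\ge f+3/\rho$. This $f'$ lies in the new window, and Lemma 6(b) gives $P_j'(f')\ge P_j'(f)\ge P_j^*$.

Under the original strategy, $P_j(f_j)\le P_j^*$. The cartel is rational, so (9) forces two things almost surely for every member: $P_j(f_j)=P_j^*$, and the policy is optimal whenever $f_j>0$.

Lemma 6(c) now applies. In the first case, $f_j$ maximizes $P_j$ over $\mathbb G$. In the second case, either $f_j\le f_j^\circ$, or $\lfloor f_j^\circ\rfloor_{\mathbb G}$ lies between $\lfloor s_j\rfloor_{\mathbb G}$ and $f_j$, and hence in the window. So every provider's conditional dismissal probability $\pi_j$ satisfies $f_j\pi_j\le1/T$.

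The windows ensure that $\sum_jf_j\ge1-\delta$. Thus there is a winner that is never dismissed with probability at least
$$\frac{1-\delta-K/T}{1+\delta}\ge1-3\delta.$$

*Step 2: a dominant strategy bids at least $\theta_i-3\delta$.* Suppose it bids some $b<\theta_i-3\delta$ with positive probability. Let all rivals bid the same grid point $m\in[b+\delta,\theta_i-\delta]$. By Lemma 1, the bid $b$ has share $0$, while $f^\circ=1$. By Lemma 6(a), the window contains no maximizer of $P$. The strategy of Theorem 2 then does strictly better, a contradiction.

*Step 3: the user's utility.* Let $\theta^*$ be the second-largest quality in $I$. Any winner has a rival in $I$ of quality at least $\theta^*$. By Step 2 and Lemma 1(a), its target is at least $\theta^*-4\delta$. If it is never dismissed, its scores total at least $Nr-B\ge N\theta^*-5\rho$.

Scores are unbiased for normalized utility. Every query, delegated or not, has nonnegative normalized utility. So the expected total normalized utility is at least
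$$(1-3\delta)(N\theta^*-5\rho)^+\ge N\theta^*-8\rho\ge T\theta^*-31\Lambda\rho.$$
Undoing the normalization gives $U\ge u_{SB}(I)-31D\Lambda\rho$, and $\rho=4\sqrt{KT\ln T}$. ∎

**Proof of Theorem 4.** In both parts, each message is replaced by queries on a fixed schedule. The schedule reveals nothing, so bids remain sealed. Mechanism 1 is run with the horizon $T'$ that is left after setting these extra queries aside. If $T'<T/2$, we delegate nothing, and the loss $DT$ is within the stated bounds. A decoded message that is not permitted is replaced by the nearest permitted one.

(a) Use one query per message. Read a billed length $l$ as the number $(L-l)/(L-L_0)$. At the end of the game, grant one more blind trust query with probability $(L-l)/L$. The provider's expected gain from the two queries is
$$\mathbb E\big[p_il-c|\tau|+p_i(L-l)\big]\le p_iL.$$
At zero cost it can send any message and attain equality. So the strategy of Theorem 2, with its messages sent at zero cost, remains dominant. At most $4K$ queries are set aside, which adds at most $4KD$ to the loss.

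(b) Let $n=\lceil4\Lambda^2\ln T\rceil$. A provider sends the bit $1$ by playing $n$ truthful actions and then $n$ greedy ones. It sends $0$ by reversing the order. The user decodes by comparing the two score totals.

By (1), a greedy action has $q\le\theta_i-1/\Lambda$. Hoeffding's inequality therefore bounds the error probability per bit by $e^{-n/\Lambda^2}\le T^{-4}$. The two messages take $Q=4n\lceil\log_2(T+1)\rceil$ queries per provider.

Condition on the rivals' decoded bids. Any strategy earns at most $Q\bar y_i$ plus the maximum of (9). The encoded strategy of Theorem 2 earns at least that maximum minus $\bar y_i$, since its messages are decoded wrongly with probability at most $T^{-3}$. Hence it is $(Q+1)\bar y_i$-dominant.

If all providers use it, all messages are decoded correctly with probability at least $1-T^{-3}$. Theorem 3 then applies with horizon $T'=T-KQ$. The queries set aside and the decoding failures add at most $D(KQ+1)$ to the loss. ∎
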